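# A Sharp Isoperimetric Inequality for Exponential-Family Posteriors and the Accuracy of Online Input Uncertainty Quantification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Input uncertainty in stochastic simulation is commonly reported through posterior quantiles of the mean system performance. The Monte Carlo error of such a quantile is inversely proportional to the posterior density at that quantile. For this reason, the analysis of two-layer importance sampling assumes that the density stays away from zero as data arrive. We ask how small it can be after $t$ observations, over all exponential-family input models, all data sets and all simulators. To answer this question, we determine the worst-case isoperimetric profile, in the Fisher–Rao metric, of exponential-family posteriors under log-concave priors. Its Cheeger constant is exactly that of the unit sphere of dimension $t$, whatever the number of parameters. This gives the best possible lower bound on the density, and a finite-sample error bound for the outer layer. We further show that no other smooth family of input distributions satisfies the same inequality.

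## 1 Introduction

The input distributions of a simulation model are estimated from data, and the estimation error is passed on to the output. In the Bayesian treatment of this input uncertainty, the posterior $\pi_t$ of the input parameter induces a distribution $G_t$ of the mean performance. The analyst reports quantiles of $G_t$.

These quantiles and their frequentist counterparts have been approximated by nested simulation (e.g., Chick, 2001), by the delta method (e.g., Cheng and Holland, 1997), and by metamodels (e.g., Barton et al., 2014; Xie et al., 2014). For streaming data, Liu and Zhou (2019) proposed Two-Layer Importance Sampling (TLIS), which reuses earlier work in the spirit of Feng and Staum (2017). As is usual for quantile estimators (Glynn, 1996), the asymptotic error of its outer layer is proportional to $1/g_t(q_t)$, where $g_t$ is the density of $G_t$ and $q_t$ is the quantile. To control this error over time, Liu and Zhou assume that $g_t(q_t)$ is bounded away from zero. They check the assumption for a scalar normal model with monotone performance, and leave it open for general exponential families of distributions (EFDs).

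This leads us to a stronger question. *Among all EFDs of all dimensions, all data sets of size $t$, and all simulators with a given output variance, how small can $g_t(q_t)$ be?*

Normal approximation does not answer it, since the data are arbitrary and the dimension may exceed $t$. Concentration inequalities do not answer it either, since a concentrated distribution can have a gap. One has to exclude bottlenecks in the posterior, which is an isoperimetric problem.

We solve this problem in the Fisher–Rao metric. If the output has standard deviation at most $\sigma$ and $q_t$ is the $\alpha$-quantile, the solution gives

$$
g_t(q_t)\ \ge\ \frac{c_t}{\sigma}\min\{\alpha,1-\alpha\},\qquad c_t=\frac{2\,\Gamma(\frac{t+1}2)}{\sqrt\pi\,\Gamma(\frac t2)}. \tag{1}
$$

The constant $c_t$ cannot be improved. For integer $t$ it is the Cheeger constant of the unit sphere $\mathbb S^t$.

The closest earlier work comes from the sampling literature. The inequality of Brascamp and Lieb (1976) gives these posteriors a spectral gap of at least $t$, but this does not bound a density from below. Its entropic strengthening is false for general convex potentials (Bobkov and Ledoux, 2000), and so is its isoperimetric strengthening (Remark 1). Extending Lee and Vempala (2018), Gopi et al. (2023) prove a Cheeger inequality, up to a constant factor, when the potential is self-concordant. This covers EFDs with a log-concave base measure; see Gu et al. (2026) for recent developments. For an EFD, self-concordance is a uniform bound on skewness, and it already fails for the Bernoulli and Poisson families. Our inequality needs no condition on the base measure and is sharp. On the statistical side, Elder (2016) and Marchal and Arbel (2017) prove sub-Gaussian concentration for beta and Dirichlet posteriors.

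Our contributions are the following: 1) we find the exact worst-case isoperimetric profile of EFD posteriors and evaluate its Cheeger constant in closed form; 2) we derive the optimal lower bound on $g_t(q_t)$, which verifies the assumption of Liu and Zhou and gives an outer-layer error of order $1/\sqrt{tKM}$ from $M$ samples in each of $K$ time stages; 3) we prove that only EFDs satisfy the inequality.

## 2 Problem Setting

The input distribution has density

$$
p(x\mid\theta)=\kappa(x)\exp\big(\theta^\top T(x)-A(\theta)\big),\qquad \theta\in\mathcal N=\{A<\infty\}\subseteq\mathbb R^s,
$$

with respect to a $\sigma$-finite measure. We take $\nabla^2A$ to be positive definite in the interior of $\mathcal N$.

**Assumption 1.** The set $\Theta\subseteq\operatorname{int}\mathcal N$ is convex with nonempty interior. For a real number $t>0$ and a convex function $V:\Theta\to\mathbb R$, the probability density $\pi_t$ is proportional to $e^{-tA-V}$ on $\Theta$.

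This holds for the posterior after *any* $t$ observations when the prior is log-concave, because the data enter $V$ linearly. In particular it holds for the uniform prior on a convex set. For a conjugate prior with prior sample size $t_0$ (Diaconis and Ylvisaker, 1979), it holds with $t+t_0$ in place of $t$. All probabilities below are conditional on the data.

Write $\|v\|_\theta^2=v^\top\nabla^2A(\theta)v$. The Fisher–Rao distance $d$ is the infimum of lengths, in this norm, of piecewise smooth paths in $\Theta$. The boundary measure of a Borel set $S\subseteq\Theta$ is

$$
\pi_t^+(S)=\liminf_{r\downarrow0}\frac{\pi_t\{d(\cdot,S)\le r\}-\pi_t(S)}{r}.
$$

We call $F:\Theta\to\mathbb R$ *nonexpansive* if, at every $\theta\in\Theta$,

$$
\limsup_{\theta'\to\theta}\frac{|F(\theta')-F(\theta)|}{\|\theta'-\theta\|_\theta}\le1 .
$$

Every function that is 1-Lipschitz for $d$ is nonexpansive. We write $Q_F(\alpha)=\inf\{x:\pi_t(F\le x)\ge\alpha\}$.

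One simulation replication draws i.i.d. inputs from $p(\cdot\mid\theta)$ up to a stopping time $\tau\geq1$ and returns a function $h$ of these inputs. The model of Liu and Zhou is the case $\tau=1$. Let $H(\theta)=\mathbb E_\theta h$, let $G_t$ be the c.d.f. of $H$ under $\pi_t$, and let $q_t(\alpha)=Q_H(\alpha)$.

**Assumption 2.** For all $\theta\in\Theta$,
$$\mathbb E_\theta\tau\le L\qquad\text{and}\qquad \operatorname{Var}_\theta h\le\varsigma(H(\theta))^2.$$
Here $\varsigma$ is a continuous function with values in $(0,\sigma]$, defined on an interval containing $H(\Theta)$.

The main case is $\varsigma\equiv\sigma$. The output need not be bounded, smooth or monotone. Throughout, $\alpha_*=\min\{\alpha,1-\alpha\}$.

## 3 Isoperimetric Analysis

In this section, we first identify the worst-case profile and then evaluate its Cheeger constant. Complete proofs are given in Appendices A and B.

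### 3.1 The Isoperimetric Profile

For $0<a<t$, let $B_a$ be the c.d.f. of the $\mathrm{Beta}(a,t-a)$ distribution. Define

$$
J_t(\alpha)=\inf\Big\{\sqrt{p(1-p)}\,B_a'(p):\ 0<a<t,\ B_a(p)=\alpha\Big\},\qquad 0<\alpha<1 .
$$

**Theorem 1.** *Under Assumption 1, every nonexpansive $F$ satisfies*

$$
Q_F(\beta)-Q_F(\alpha)\le\int_\alpha^\beta\frac{du}{J_t(u)},\qquad 0<\alpha<\beta<1. \tag{2}
$$

*Every Borel set $S$ with $\pi_t(S)=\alpha\in(0,1)$ satisfies $\pi_t^+(S)\ge J_t(\alpha)$. Moreover, $J_t(\alpha)$ is the infimum of $\pi_t^+(S)$ over all such models and sets.*

*Proof Sketch.* Localization reduces the claim to a line segment. On a segment, the increment of $A$ from a given point is a cumulant generating function. It is bounded below by that of the two-point distribution with the same first three moments. Matching the second moment preserves the Fisher–Rao metric at that point. Matching the third makes the bound valid in both directions at once. This proves the inequality for half-lines, and subadditivity of $J_t$ extends it to other sets.

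### 3.2 The Cheeger Constant

The infimum in $J_t$ runs over distributions of every skewness. The next theorem shows that at the median the symmetric one is extremal.

**Theorem 2.** *For every $t>0$, we have $J_t(1/2)=c_t/2$ and $J_t(\alpha)\ge c_t\alpha_*$. Hence, under Assumption 1,*

$$
\pi_t^+(S)\ge c_t\min\{\pi_t(S),1-\pi_t(S)\} \tag{3}
$$

*for every Borel set $S$, and $c_t$ is the best constant. For $t\ge1$,*
$$\sqrt{2(t-1)/\pi}\le c_t\le\sqrt{2t/\pi}\qquad\text{and}\qquad c_t\ge2\sqrt t/\pi.$$
*For $t\ge2$, we also have $J_t(\alpha)\le3\sqrt t\,\alpha_*$.*

**Remark 1.**

- The Brascamp–Lieb bound $t$ is the spectral gap of $\mathbb S^t$, and (3) shows that the comparison extends to the Cheeger constant. It does not extend to the full profile, because $J_t$ is of linear order near zero. For the same reason, the profile suggested by the normal approximation is not a valid lower bound at small levels, however large $t$ is.
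- Convexity of $A$ alone is not enough. Take $A(\theta)=\sqrt{\theta^2+\epsilon^2}$, $V=0$ and $t=1$. In the metric given by $A''$, the half-line $\{\theta\le0\}$ has mass $1/2$ and boundary measure $O(\sqrt\epsilon)$.
- The co-area inequality states that $\int|\nabla F|\,d\mu\ge\int\mu^+(F>x)\,dx$ for Lipschitz $F$ on a metric probability space (Bobkov and Houdré, 1997a). Together with (3), it gives an $L^1$ form of the Brascamp–Lieb inequality. For $C^1$ functions that are Lipschitz for $d$,
$$
\mathbb E_{\pi_t}|F-Q_F(1/2)|\le c_t^{-1}\,\mathbb E_{\pi_t}\sqrt{\nabla F^\top(\nabla^2A)^{-1}\nabla F}.
$$

Appendix D shows that no other smooth family satisfies (3), even with $(1-o(1))c_t$ in place of $c_t$.

## 4 Convergence Analysis

We now return to simulation. The proofs for this section are in Appendix C.

### 4.1 The Density at a Quantile

**Theorem 3.** *Under Assumptions 1 and 2, for $0<\alpha<\beta<1$,*

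$$
\int_{q_t(\alpha)}^{q_t(\beta)}\frac{dx}{\varsigma(x)}\le\sqrt L\int_\alpha^\beta\frac{du}{J_t(u)}. \tag{4}
$$

*If $G_t$ has a derivative $g_t(q_t)$ at $q_t=q_t(\alpha)$, then*

$$
g_t(q_t)\ \ge\ \frac{J_t(\alpha)}{\sqrt L\,\varsigma(q_t)}\ \ge\ \frac{c_t\,\alpha_*}{\sigma\sqrt L}. \tag{5}
$$

*For $L=1$ and every $t$ and $\alpha$, the infimum of $\varsigma(q_t)g_t(q_t)$ over all models equals $J_t(\alpha)$. At $\alpha=1/2$, both inequalities in (5) can be equalities.*

This answers the question of Section 1. Convexity of $\Theta$ is not needed for large $t$. Suppose the prior is log-concave on a convex subset $B\subseteq\Theta$ with $\pi_t(B)=1-\epsilon$ and $\epsilon<\alpha_*$. Applying (4) to $\pi_t(\cdot\mid B)$ gives
$$g_t(q_t)\ge \frac{c_t(\alpha_*-\epsilon)}{\sigma\sqrt L}.$$
If $B$ is a ball around the true parameter and the posterior is consistent, then $\epsilon\to0$ almost surely.

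### 4.2 Finite-Sample Convergence Rate

The outer layer of TLIS draws independent samples $\theta^i_{t-k}\sim\pi_{t-k}$, for $1\le i\le M$ and $0\le k<K\le t$. It forms

$$
\hat G_t^{M,K}(x)=\frac1{KM}\sum_{k,i}\frac{\pi_t(\theta^i_{t-k})}{\pi_{t-k}(\theta^i_{t-k})}\,\mathcal I\big(H(\theta^i_{t-k})\le x\big)
$$

and returns $\hat q_t^{M,K}=\inf\{x:\hat G_t^{M,K}(x)\ge\alpha\}$. Let $W_t=K^{-1}\sum_k\int\pi_t^2/\pi_{t-k}$ be the average second moment of the weights.

**Corollary 1.** *Suppose Assumptions 1 and 2 hold, $0<\delta<1$, and $KM\ge8W_t/(\delta\alpha_*^2)$. With probability at least $1-\delta$,*

$$
\big|\hat q_t^{M,K}-q_t(\alpha)\big|\le\frac{2\sigma\sqrt L}{c_t\,\alpha_*}\sqrt{\frac{2W_t}{\delta KM}}.
$$

**Remark 2.**

- Under their assumptions, Liu and Zhou show that $W_t$ is almost surely bounded in $t$ for fixed $K$. The error is then $O(1/\sqrt{tKM})$. The dimension enters the bound only through $W_t$.
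- The asymptotic standard deviation $\sigma_t^K$ in their outer-layer central limit theorem is at most $\sqrt{W_t}/g_t(q_t)$. By (5) it is $O(t^{-1/2})$, whereas their analysis asks only that it be bounded.
- The corollary treats $H$ as known. It makes no claim about the inner-layer error.

## 5 Examples

**Example 1 (the extremal model).** Take the Bernoulli family, with $A(\theta)=\log(1+e^\theta)$, $\Theta=\mathbb R$, $V(\theta)=-a\theta$ and $h(x)=x$. Then $H\sim\mathrm{Beta}(a,t-a)$, and we may take $\varsigma(x)=\sqrt{x(1-x)}$ and $\sigma=1/2$. The Fisher–Rao line element is $dH/\varsigma(H)$. Therefore

$$
\pi_t^+(H\le p)=\varsigma(p)\,g_t(p)=\sqrt{p(1-p)}\,B_a'(p).
$$

Taking the infimum over $a$ proves the optimality claims in Theorems 1 and 3. For $a=t/2$ we get $g_t(1/2)=c_t$ by the duplication formula, so equality holds in (3) and (5). When $t$ is even, this is the posterior after $t/2$ successes under a flat prior on $\theta$. It is the limit of the posteriors under uniform priors on $[-R,R]$.

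**Example 2 (news vendor).** In the experiments of Liu and Zhou, demand is exponential and the prior on its rate is gamma with shape $0.001$. Assumption 1 holds with $t-0.999$ in place of $t$. The profit lies in an interval of length $0.75$, so we may take $\sigma=0.375$. For every demand history and every $t\ge2$, (5) gives $g_t(q_t)\ge2.1\sqrt{t-2}\,\alpha_*$.

**Example 3 (a busy period).** Let each input be an interarrival time and a service time of an M/M/1 queue. Restrict the rates to a convex set on which the traffic intensity is at most $\varrho<1$. Let $h=\tau$ be the number of customers served in a busy period. Both the output and the run length are unbounded. Assumption 2 holds with $L=1/(1-\varrho)$ and $\sigma^2=\varrho(1+\varrho)/(1-\varrho)^3$. Thus

$$
g_t(q_t)\ge \frac{c_t\,\alpha_*(1-\varrho)^2}{\sqrt{\varrho(1+\varrho)}} .
$$

## 6 Conclusions

We have determined how small the posterior density of a simulation mean can be at a quantile, uniformly over EFDs, data and simulators. The answer comes from a sharp isoperimetric inequality whose Cheeger constant is that of the $t$-dimensional sphere. It supplies the missing lower bound in the outer-layer analysis of TLIS and makes that analysis nonasymptotic. Away from the median, our expression for $J_t$ remains an infimum over one real parameter, which Theorem 2 evaluates up to a constant factor for $t\ge2$.

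## Appendix A. Proof of Properties of the Profile

This appendix concerns only the function $J_t$ and does not use Theorem 1.

### A.1 Monotonicity and Subadditivity

For $a\in\mathbb R$ and $0<p<1$, put

$$
R_\pm(a,p)=\int_{\pm z>0}\frac{e^{az}}{(1-p+pe^z)^t}\,dz\in(0,\infty].
$$

The function $R_-$ is nonincreasing in $a$, and $R_+$ is nondecreasing. For $0<a<t$, the substitution $x=pe^z/(1-p+pe^z)$ gives

$$
R_-=\frac{B_a(p)}{p(1-p)B_a'(p)},\qquad R_+=\frac{1-B_a(p)}{p(1-p)B_a'(p)}.
$$

Thus $B_a(p)=R_-/(R_-+R_+)$. This ratio decreases continuously and strictly from $1$ to $0$ as $a$ runs through $(0,t)$. Let $a(p,\alpha)$ be the solution of $B_a(p)=\alpha$. It is decreasing in $\alpha$. We have $J_t(\alpha)=\inf_pj(p,\alpha)$, where

$$
j(p,\alpha)=\frac{\alpha}{\sqrt{p(1-p)}\,R_-(a(p,\alpha),p)}=\frac{1-\alpha}{\sqrt{p(1-p)}\,R_+(a(p,\alpha),p)}. \tag{6}
$$

**Lemma 1.** *We have $J_t(\alpha)=J_t(1-\alpha)$, and $J_t(\alpha)/\alpha$ is nonincreasing. The function $J_t$ is continuous on $(0,1)$. Its extension with period one and $J_t(0)=0$ is even and subadditive on $\mathbb R$.*

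*Proof.* Symmetry follows from the map $x\mapsto1-x$, and monotonicity follows from (6). Together they give, for $\alpha<\beta$,

$$
\frac{1-\beta}{1-\alpha}J_t(\alpha)\le J_t(\beta)\le\frac\beta\alpha J_t(\alpha),
$$

which proves continuity.

Now let $\alpha,\beta\in(0,1)$. If $\alpha+\beta<1$, monotonicity gives $J_t(\alpha+\beta)\le J_t(\alpha)+J_t(\beta)$. If $\alpha+\beta>1$, apply this to $1-\alpha$ and $1-\beta$ and use symmetry. The case $\alpha+\beta=1$ is trivial. ∎

### A.2 An Inequality for the Gamma Function

For $a>0$, define

$$
\omega(a)=\frac{\Gamma(a+\frac12)^2}{\Gamma(a)^2},\qquad \phi(a)=\big(a-\tfrac12\big)\log\omega(a)-\log\Gamma(a).
$$

**Lemma 2.** *The function $\omega$ is increasing and convex, and $a-\frac12\le\omega(a)\le a$. The function $\phi-\omega$ is convex.*

*Proof.* The two bounds follow from log-convexity of $\Gamma$. Write $y=4a-1>-1$ and $\mathcal L[f]=\int_0^\infty e^{-yr}f(r)\,dr$. The standard integrals for the digamma and trigamma functions give

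$$
(\log\omega)'=4\mathcal L\Big[\frac1{\cosh r}\Big],\qquad(\log\omega)''=-16\mathcal L\Big[\frac r{\cosh r}\Big],
$$

$$
(\log\Gamma)''=4\mathcal L\Big[\frac r{\sinh r}+\frac r{\cosh r}\Big].
$$

In particular $\omega$ is increasing. Next,

$$
\int_0^r\frac{du}{\cosh u\cosh(r-u)}=\int_0^r\frac{\tanh u+\tanh(r-u)}{\sinh r}\,du=\frac{2\log\cosh r}{\sinh r}.
$$

By the convolution theorem,

$$
\frac{\omega''}{\omega}=(\log\omega)''+\big((\log\omega)'\big)^2=16\,\mathcal L[k],\qquad k(r)=\frac{2\log\cosh r}{\sinh r}-\frac r{\cosh r}.
$$

The function $2\log\cosh r-r\tanh r$ vanishes at zero. Its derivative is $(\sinh r\cosh r-r)/\cosh^2r\ge0$. Hence $k\ge0$, and $\omega$ is convex.

Both $k$ and $r/\cosh r$ vanish at zero and are $O(re^{-r})$ at infinity. For these two functions, integration by parts gives $y\mathcal L[f]=\mathcal L[f']$. Using $\omega\le a=(y+1)/4$, we obtain

$$
\omega''\le4\,\mathcal L[k'+k].
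$$

Using $a-\frac12=(y-1)/4$, we also obtain

$$
\begin{aligned}
\phi''&=2(\log\omega)'+\big(a-\tfrac12\big)(\log\omega)''-(\log\Gamma)''\\
&=4\,\mathcal L\Big[\frac2{\cosh r}-\Big(\frac r{\cosh r}\Big)'-\frac r{\sinh r}\Big]\\
&=4\,\mathcal L[k'+k\coth r].
\end{aligned}
$$

The last equality is checked by differentiating $k$. Therefore $\phi''-\omega''\ge4\,\mathcal L[k(\coth r-1)]\ge0$. ∎

### A.3 Proof of Theorem 2

We first show that $J_t(1/2)=c_t/2$. The choice $a=t/2$ gives the value $c_t/2$. By symmetry, it remains to consider $a<b:=t-a$.

Let $X\sim\mathrm{Beta}(a,b)$. The variable $Z=\arcsin\sqrt X$ has density $2\rho$, where

$$
\rho(z)=\frac{\Gamma(t)}{\Gamma(a)\Gamma(b)}\sin^{2a-1}z\,\cos^{2b-1}z,\qquad0<z<\frac\pi2,
$$

and $\rho=0$ elsewhere. At $p=\sin^2z$ we have $\sqrt{p(1-p)}B_a'(p)=\rho(z)$. We must therefore show that $\rho(z_0)\ge c_t/2$, where $z_0$ is the median of $Z$. Since $\rho(z)>\rho(\pi/2-z)$ for $0<z<\pi/4$, we have $z_0<\pi/4$.

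*Step 1: locating the median.* We use the sign-change argument familiar from mean–median–mode inequalities (van Zwet, 1979). Put $\lambda=\tan z_0<1$. For $0<u<z_0$, the addition formulas give

$$
\log\frac{\rho(z_0+u)}{\rho(z_0-u)}=2\sum_{n\text{ odd}}\frac{\gamma_n}{n}\Big(\frac{\tan u}{\lambda}\Big)^n,\qquad\gamma_n=(2a-1)-(2b-1)\lambda^{2n}. \tag{7}
$$

If $b>1/2$, the sequence $\gamma_n$ is increasing. If $b\le1/2$, all its terms are negative. In both cases its negative terms come first.

Let $\Delta(u)=\rho(z_0+u)-\rho(z_0-u)$. Since $z_0$ is the median, $\int_0^{\pi/2}\Delta=0$. Also, $\Delta\ge0$ for $u>z_0$, with strict inequality on $(z_0,\pi/2-z_0)$. So some $\gamma_n$ is negative, and hence $\gamma_1<0$. Observe that

$$
\tan z\,(\log\rho)'(z)=(2a-1)-(2b-1)\tan^2z .
$$

This equals $\gamma_1$ at $z_0$. It is decreasing in $z$ if $b>1/2$, and it is negative on $(0,\pi/4]$ if $b\le1/2$. Thus $\rho$ decreases on $[z_0,\pi/4]$.

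The series (7) changes sign at most once, from negative to positive. This is clear if all its coefficients are negative. Otherwise, dividing by the last power with a negative coefficient gives a nondecreasing function of $u$. So there is $u_1\in(0,z_0]$ such that $\Delta\le0$ before $u_1$ and $\Delta\ge0$ after it. It follows that

$$
\mathbb E\sin(Z-z_0)=2\int_0^{\pi/2}(\sin u-\sin u_1)\,\Delta(u)\,du\ge0 .
$$

Consequently,

$$
\tan z_0\le\frac{\mathbb E\sqrt X}{\mathbb E\sqrt{1-X}}=\sqrt{\frac{\omega(a)}{\omega(b)}}=:\tan z^* .
$$

Since $\omega$ is increasing, $z_0\le z^*\le\pi/4$. We conclude that $\rho(z_0)\ge\rho(z^*)$.

*Step 2: evaluating $\rho(z^*)$.* Substitution gives

$$
\log\rho(z^*)=\phi(a)+\phi(b)-(t-1)\log\big(\omega(a)+\omega(b)\big)+\log\Gamma(t).
$$

At $a=b=m:=t/2$, the right side equals $\log(c_t/2)$. Put $D=\omega(a)+\omega(b)-2\omega(m)$. By Lemma 2, $D\ge0$ and $t-1\le2\omega(m)$. Hence

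$$
\begin{aligned}
\log\frac{\rho(z^*)}{c_t/2}&=\phi(a)+\phi(b)-2\phi(m)-(t-1)\log\Big(1+\frac D{2\omega(m)}\Big)\\
&\ge\phi(a)+\phi(b)-2\phi(m)-D\ \ge\ 0,
\end{aligned}
$$

where the last step uses convexity of $\phi-\omega$. This proves $J_t(1/2)=c_t/2$.

*Step 3: the remaining claims.* Lemma 1 now gives $J_t(\alpha)\ge c_t\alpha_*$. Inequality (3) follows from this and Theorem 1, and Example 1 shows that it is sharp.

Since $c_t^2=4\omega(t/2)/\pi$, the two-sided bound on $c_t$ follows from Lemma 2. The function $\omega$ is convex with $\omega(0+)=0$ and $\omega(1/2)=1/\pi$. So $\omega(t/2)\ge t/\pi$ for $t\ge1$, which gives $c_t\ge2\sqrt t/\pi$.

Finally, let $t\ge2$ and $p=1-1/t$. Then $\sqrt{p(1-p)}\ge1/\sqrt{2t}$. By Jensen's inequality in the last step,

$$
R_-(a(p,\alpha),p)\ge R_-(t,p)=\int_0^\infty\Big(1+\frac{e^z-1}t\Big)^{-t}dz\ge\int_0^\infty\frac{e^{-u}}{1+u}\,du\ge\frac12 .
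$$

By (6), $J_t(\alpha)\le2\sqrt{2t}\,\alpha$. Symmetry completes the proof. ∎

## Appendix B. Proof of Theorem 1

### B.1 The Inequality on a Segment

Let $\theta_u=\theta_0+uv$, $0\le u\le1$, be a segment in $\operatorname{int}\Theta$ with $v\ne0$. Let $\mu$ be a probability measure on $(0,1)$ with c.d.f. $\Phi$ and density

$$
f(u)=e^{-tA(\theta_u)-U(u)},\qquad U:(0,1)\to\mathbb R\ \text{convex}.
$$

**Lemma 3.** *For every $u\in(0,1)$, we have $f(u)\ge J_t(\Phi(u))\,\|v\|_{\theta_u}$.*

*Proof.* Let $X=v^\top T(\xi)$ with $\xi\sim p(\cdot\mid\theta_u)$. Then $\operatorname{Var}X=\|v\|_{\theta_u}^2$ and $A(\theta_{u+r})-A(\theta_u)=\log\mathbb Ee^{rX}$.

We use the classical Gauss quadrature bound (Karlin and Studden, 1966). There is a variable $Y$ with two values $y_0<y_1$ and the same first three moments as $X$. Indeed, if $X$ is standardized, take the mean-zero distribution on the two roots of $y^2-(\mathbb EX^3)y-1$. Let $P$ be the polynomial of degree at most three that matches $e^{ry}$ and its derivative at $y_0$ and $y_1$. The Hermite remainder formula gives, for some $\zeta$,

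$$
e^{ry}-P(y)=\frac{r^4e^{r\zeta}}{24}(y-y_0)^2(y-y_1)^2\ge0.
$$

Therefore $\mathbb Ee^{rX}\ge\mathbb EP(X)=\mathbb EP(Y)=\mathbb Ee^{rY}$ for every real $r$.

Put $p=\mathbb P(Y=y_1)$ and $D=y_1-y_0$, so that $\|v\|_{\theta_u}=D\sqrt{p(1-p)}$. Bounding $U$ below by a supporting line at $u$, we find $a\in\mathbb R$ such that

$$
f(u+r)\le f(u)\,\frac{e^{aDr}}{(1-p+pe^{Dr})^t}\qquad\text{whenever }0<u+r<1 .
$$

Let $\alpha=\Phi(u)$. Integrating over $r<0$ and over $r>0$ gives

$$
\alpha\le\frac{f(u)}DR_-(a,p),\qquad1-\alpha\le\frac{f(u)}DR_+(a,p).
$$

If $a\ge a(p,\alpha)$, the first inequality remains true with $a(p,\alpha)$ in place of $a$. If $a\le a(p,\alpha)$, the second one does. In either case, (6) yields $f(u)\ge D\sqrt{p(1-p)}\,j(p,\alpha)$. ∎

The passage from half-lines to general sets follows an idea of Bobkov and Houdré (1997b).

**Lemma 4.** *Let $F$ be nonexpansive, $x<y$, and $0<\alpha<\beta<1$. If $\mu\{u:F(\theta_u)<x\}>\alpha$ and $\mu\{u:F(\theta_u)>y\}>1-\beta$, then $y-x\le\int_\alpha^\beta du/J_t(u)$.*

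*Proof.* The function $\tilde F(u)=F(\theta_u)$ has bounded Dini derivatives, so it is Lipschitz on $[0,1]$. Moreover, $|\tilde F'(u)|\le\|v\|_{\theta_u}$ almost everywhere. Let $G(z)=\mu(\tilde F\le z)$. For $z\in[x,y]$ we have $\alpha<G(z)<\beta$.

The area formula states that, for Borel $\psi\ge0$,

$$
\int\psi(u)|\tilde F'(u)|\,du=\int\sum_{u:\tilde F(u)=z}\psi(u)\,dz .
$$

In particular, $\tilde F^{-1}(z)$ is finite for almost every $z$. For such $z$, the set $\{\tilde F\le z\}$ is a finite union of intervals with endpoints in $\tilde F^{-1}(z)\cup\{0,1\}$. Modulo one, $G(z)$ is then a sum of the numbers $\Phi(u)$, $u\in\tilde F^{-1}(z)$, with coefficients in $\{-1,0,1\}$. Lemma 1 gives

$$
J_t(G(z))\le\sum_{u:\tilde F(u)=z}J_t(\Phi(u)).
$$

By Lemma 3 and the area formula, for $x\le z_1<z_2\le y$,

$$
G(z_2)-G(z_1)\ge\int_{\{z_1<\tilde F\le z_2\}}J_t(\Phi(u))\,|\tilde F'(u)|\,du\ge\int_{z_1}^{z_2}J_t(G(z))\,dz .
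$$

Thus $G'\ge J_t(G)$ almost everywhere on $[x,y]$. By Appendix A, $J_t$ is positive and continuous on $(0,1)$. Hence $z\mapsto\int_\alpha^{G(z)}du/J_t(u)$ is nondecreasing, with derivative at least one almost everywhere. Its increment over $[x,y]$ is at least $y-x$ and at most $\int_\alpha^\beta du/J_t(u)$. ∎

### B.2 Reduction to a Segment

We use the localization lemma of Lovász and Simonovits (1993, Lemma 2.5). Let $f_1,f_2$ be lower semicontinuous integrable functions on $\mathbb R^s$ with positive integrals. Then there are points $\theta',\theta''$ and an affine function $l\ge0$ on $[0,1]$ such that

$$
\int_0^1l(u)^{s-1}f_i\big((1-u)\theta'+u\theta''\big)\,du>0,\qquad i=1,2 .
$$

Let $x=Q_F(\alpha)$ and $y=Q_F(\beta)$. We may assume $x<y$. Fix $0<\epsilon<\min\{\alpha,1-\beta,(y-x)/2\}$, and put

$$
S_1=\{F<x+\epsilon\},\quad S_2=\{F>y-\epsilon\},\quad m_1=\alpha-\epsilon,\quad m_2=1-\beta-\epsilon .
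$$

The sets $S_1$ and $S_2$ are disjoint and open in $\Theta$, and $\pi_t(S_i)>m_i$. Choose a compact convex set $C\subset\operatorname{int}\Theta$ so large that $\pi_t(S_i\cap C)>m_i\pi_t(C)$ for both $i$. The density $\pi_t$ is continuous on $C$. Therefore the functions

$$
f_i=\pi_t\cdot\big(\mathcal I_{S_i\cap\operatorname{int}C}-m_i\,\mathcal I_C\big)
$$

are lower semicontinuous, and their integrals are positive.

Apply the localization lemma and intersect the resulting segment with $C$. The intersection meets both $S_1$ and $S_2$, so it is not a single point. On it, let $\mu$ have density proportional to $l^{s-1}\pi_t$. This density has the form required in Section B.1, since $V-(s-1)\log l$ is convex. Also, $\mu(S_i)>m_i$. Lemma 4 gives

$$
y-x-2\epsilon\le\int_{\alpha-\epsilon}^{\beta+\epsilon}\frac{du}{J_t(u)} .
$$

Letting $\epsilon\downarrow0$ proves (2).

Now let $\pi_t(S)=\alpha$ and take $F=d(\cdot,S)$. Then $Q_F(\alpha)=0$. By (2), $\pi_t\{d(\cdot,S)\le r\}\ge\beta$ when $r=\int_\alpha^\beta du/J_t(u)$. Letting $\beta\downarrow\alpha$ gives $\pi_t^+(S)\ge J_t(\alpha)$. Optimality was shown in Example 1. ∎

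## Appendix C. Proof of Convergence Rate

### C.1 Proof of Theorem 3

We prove a Cramér–Rao type bound that needs no differentiability of $H$. Let $f$ and $\tilde f$ be the densities of the stopped input sequence under $\theta$ and $\theta'$. Both expected run lengths are at most $L$. Wald's identity gives, as $\theta'\to\theta$,

$$
\begin{aligned}
\mathcal D:=\int(f-\tilde f)\log\frac f{\tilde f}&\le L\,(\theta-\theta')^\top\big(\nabla A(\theta)-\nabla A(\theta')\big)\\
&=L\|\theta-\theta'\|_\theta^2\,(1+o(1)).
\end{aligned}
$$

The logarithmic mean is at most the arithmetic mean, so $\int(f-\tilde f)^2/(f+\tilde f)\le\mathcal D/2$. Put $\Delta=H(\theta)-H(\theta')$ and $\bar H=(H(\theta)+H(\theta'))/2$. The Cauchy–Schwarz inequality gives

$$
\Delta^2=\Big(\int(h-\bar H)(f-\tilde f)\Big)^2\le\Big(\operatorname{Var}_\theta h+\operatorname{Var}_{\theta'}h+\frac{\Delta^2}2\Big)\frac{\mathcal D}2 .
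$$

The variances are bounded, so $H$ is continuous. Continuity of $\varsigma$ then gives

$$
\limsup_{\theta'\to\theta}\frac{|\Delta|}{\|\theta'-\theta\|_\theta}\le\sqrt L\,\varsigma(H(\theta)).
$$

Let $\Psi$ be an antiderivative of $1/(\sqrt L\,\varsigma)$. Then $F=\Psi(H)$ is nonexpansive and $Q_F(\alpha)=\Psi(q_t(\alpha))$. Thus (4) follows from (2).

Suppose $G_t$ is differentiable at $q_t=q_t(\alpha)$. Then $G_t(q_t)=\alpha$. For $\beta>\alpha$ we have $q_t(\beta)>q_t$ and

$$
\frac{G_t(q_t(\beta))-G_t(q_t)}{q_t(\beta)-q_t}\ge\frac{\beta-\alpha}{q_t(\beta)-q_t}.
$$

Let $\beta\downarrow\alpha$ and use (4). This proves the first inequality in (5). The second follows from Theorem 2, and optimality follows from Example 1. ∎

### C.2 Proof of Corollary 1

Put $\eta=\sqrt{2W_t/(\delta KM)}\le\alpha_*/2$ and $x_\pm=q_t(\alpha\pm\eta)$. The estimator $\hat G_t^{M,K}(x)$ is unbiased for $G_t(x)$, with variance at most $W_t/(KM)$. The same is true of its left limit as an estimator of $G_t(x-)$.

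We have $G_t(x_+)\ge\alpha+\eta$ and $G_t(x_--)\le\alpha-\eta$. By Chebyshev's inequality, with probability at least $1-\delta$,

$$
\hat G_t^{M,K}(x_--)<\alpha<\hat G_t^{M,K}(x_+).
$$

On this event, $x_-\le\hat q_t^{M,K}\le x_+$. Theorem 2 gives $J_t\ge c_t\alpha_*/2$ on $[\alpha-\eta,\alpha+\eta]$. So (4) yields $|x_\pm-q_t(\alpha)|\le2\sigma\sqrt L\,\eta/(c_t\alpha_*)$. ∎

## Appendix D. Analysis for General Distributions

We finally show that the restriction to EFDs is necessary. The last part of the argument is the classical fact that vanishing statistical curvature characterizes them (Efron, 1975).

**Assumption 3.** The densities $p(x\mid\theta)$ are positive and indexed by an open convex set $\mathcal U\subseteq\mathbb R^s$. For each $x$, the function $\ell_x(\theta)=\log p(x\mid\theta)$ is $C^2$. The Fisher information $I(\theta)=\mathbb E_\theta\nabla\ell\,\nabla\ell^\top$ is finite, continuous and positive definite. Moreover, $\mathbb E_\theta\nabla\ell=0$ and $\mathbb E_\theta\nabla^2\ell=-I(\theta)$.

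Distances and boundary measures are now defined using $I(\theta)$.

**Theorem 4.** *Let Assumption 3 hold. Suppose that for every closed ball $\Theta\subset\mathcal U$ there is a sequence $\epsilon_t\to0$ with the following property. Under the uniform prior on $\Theta$, the posterior from any $t$ observations satisfies (3) with constant $(1-\epsilon_t)c_t$. Then there are functions $T$ and $\eta$ with values in $\mathbb R^s$, and real functions $\kappa$ and $A$, such that for almost every $x$,*

$$
p(x\mid\theta)=\kappa(x)\exp\big(\eta(\theta)^\top T(x)-A(\theta)\big)\qquad\text{for all }\theta\in\mathcal U .
$$

*Proof.* Fix $\theta_0\in\mathcal U$. Put $I_0=I(\theta_0)$ and $E_x=-\nabla^2\ell_x(\theta_0)-I_0$. Let $\mathcal C$ be the convex hull of the points $(\nabla\ell_x(\theta_0),E_x)$. These points have mean zero under $\theta_0$, so $\mathcal C$ contains the origin.

*Step 1: if $(0,E)\in\mathcal C$, then $E\succeq0$.* After scaling $E$ toward zero, we may assume that $\Sigma^{-1}:=I_0+E$ is positive definite. Write $(0,E)$ as a convex combination with weights $\nu_i$ on finitely many points $x_i$. The function $\bar\ell=\sum_i\nu_i\ell_{x_i}$ has gradient $0$ and Hessian $-\Sigma^{-1}$ at $\theta_0$. Choose a ball $\Theta$ centered at $\theta_0$ on which $\nabla^2\bar\ell\preceq-\Sigma^{-1}/2$.

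Take $t$ observations among which $x_i$ occurs $t\nu_i+O(1)$ times. The log-likelihood is $t\bar\ell$ plus a remainder that is uniformly bounded and equicontinuous on $\Theta$. By dominated convergence, the posterior law of $\sqrt t(\theta-\theta_0)$ tends to $N(0,\Sigma)$.

For $v\ne0$, let $m=\max_\Theta\sqrt{v^\top I(\theta)^{-1}v}$. The function $F=v^\top\theta/m$ is 1-Lipschitz for $d$. Applying the hypothesis to its sublevel sets shows that its c.d.f. satisfies $G'\ge(1-\epsilon_t)c_t(1-G)$ almost everywhere above the median. Hence, for $\beta>1/2$,

$$
Q_F(\beta)-Q_F(1/2)\le\frac1{(1-\epsilon_t)c_t}\log\frac1{2(1-\beta)}.
$$

Multiply by $m\sqrt t$ and let $t\to\infty$. With $z_\beta$ the standard normal quantile, we get

$$
z_\beta\sqrt{v^\top\Sigma v}\le m\sqrt{\frac\pi2}\,\log\frac1{2(1-\beta)}.
$$

Letting $\beta\downarrow1/2$ gives $\sqrt{v^\top\Sigma v}\le m$. Shrinking the ball gives $\Sigma\preceq I_0^{-1}$, which is equivalent to $E\succeq0$.

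*Step 2: the Hessian is affine in the score.* Fix $v$. By Step 1, the convex hull of the points $(\nabla\ell_x(\theta_0),v^\top E_xv)\in\mathbb R^{s+1}$ contains no point $(0,-\epsilon)$ with $\epsilon>0$. So the origin is not interior to this hull, and some nonzero linear functional is nonnegative on all these points. The functional has mean zero, so it vanishes almost everywhere. Its last coefficient is nonzero because $I_0$ is positive definite. Thus $v^\top E_xv$ is almost everywhere a linear function of the score.

Since $\theta_0$ was arbitrary, polarization gives vectors $\Lambda_{ik}(\theta)$ such that, for each $\theta$ and almost every $x$,

$$
\partial_i\partial_k\ell_x(\theta)=-I_{ik}(\theta)+\Lambda_{ik}(\theta)^\top\nabla\ell_x(\theta). \tag{8}
$$

*Step 3: integration.* Outside a single null set of $x$, (8) holds on a countable dense set of $\theta$. At any given parameter, we can choose $s$ points outside this null set whose scores are linearly independent. Solving (8) at these points shows that $\Lambda_{ik}$ extends continuously from the dense set. Hence, outside the null set, (8) holds for all $\theta$.

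Along each segment from $\theta_0$, the score therefore solves a linear differential equation whose coefficients do not depend on $x$. It is thus an affine function of its initial value $T(x)=\nabla\ell_x(\theta_0)$. Integrating once more gives $\ell_x(\theta)=\ell_x(\theta_0)+\eta(\theta)^\top T(x)-A(\theta)$, as required. ∎
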